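# Universality of classical multi-network correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal compatibility with a classical network is decidable when every agent chooses their own strategy. We show that this fails once strategies are reused. If two strategies, possibly equal, meet at two different pairs of inputs, then the compatibility of rational distributions is undecidable, for a fixed scenario and a fixed number of outcomes. This covers the Correlated Sleeper, two identical agents on a line, and the triangle network with one strategy. More precisely, the parameter sets that rational families of distributions cut out of the closed set of correlations are exactly the effectively closed sets. We also classify all scenarios built from a single two-input strategy, and all same-strategy constraints on the triangle: each is either semialgebraic or universal in this sense.

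## 1 Introduction

**Causal compatibility.** In a classical network, independent sources send random values to agents, who turn them into outcomes. The causal compatibility problem asks whether a given outcome distribution can be produced in this way. Rosset, Gisin and Wolfe [1] proved that sources of bounded cardinality suffice. The compatible distributions are therefore described by finitely many polynomial inequalities, and the problem is decidable.

Gitton [2] extended the problem to *multi-network scenarios*, in which one strategy can be used by several agents and in several networks. This describes memoryless devices that are plugged into different positions, as well as symmetric explanations of symmetric data. Such constraints are known to matter. Some symmetric distributions on the triangle have a symmetric model only if the sources are infinite [1], and others have a classical model but no symmetric one [3]. These examples leave open whether the compatible distributions still have a finite description, or can be recognized by any algorithm.

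**Methods.** The main general tool is inflation [4], a hierarchy of linear programs whose convergence was proved by Navascués and Wolfe [5]. Gitton [2] proved convergence for all multi-network scenarios. Every distribution outside the closure of the compatible set is thus rejected at some level, but convergence does not say when the search can be stopped.

The closest negative results concern graph limits, which can be read as two-input strategies. Hatami and Norine [6] proved that the validity of linear inequalities between subgraph densities is undecidable. In their problem the graphs, which play the role of our networks, belong to the input and have unbounded size. The theory of finite forcibility [7, 8] shows that finitely many densities can impose very complicated structures. We borrow from it the ideas of dividing a source into labeled parts and of forcing a threshold relation between parts. We have much less to work with, since we observe only two agents with one common source. In the quantum setting, Fu, Miller and Slofstra [9] proved that membership is undecidable for Bell scenarios of constant size.

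**Objectives.** We determine how complicated classical multi-network correlations can be. The convergence of inflation implies that the closure of the compatible set is effectively closed. We show that, as far as rational families of distributions can see, this is the only restriction (Theorem 4 and Proposition 5). This holds for both same-strategy examples of [2], the Correlated Sleeper and the one-strategy triangle, and it survives the addition of global shared randomness.

Consequently these scenarios have no decision procedure and no finite description by polynomial or entropic inequalities. There is also no computable bound on the inflation level needed to reject a distribution (Corollary 6). We then locate the exact boundary of this behavior for one two-input strategy (Theorem 10) and for the triangle (Theorem 11). The number of outcomes that we need is fixed but very large.

**Outline.** Section 2 presents the Correlated Sleeper, to which all our hardness proofs reduce. Section 3 defines general scenarios. Section 4 explains the construction, and section 5 states the results and derives them from three propositions. Section 6 contains the classifications. The three propositions are proved in the appendices.

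## 2 The Correlated Sleeper

The Sleeper of [2] is questioned twice and remembers nothing between the rounds. She has a left input $x$ and a right input $y$. One input is kept for both rounds, and the other is drawn afresh. For two equiprobable outcomes, Gitton proved that she repeats her answer with average probability at most $3/4$.

We allow any finite outcome set $O$, and a different strategy in each round. A *model* consists of probability spaces $X,Y$ and two measurable conditional distributions $K(a|x,y)$ and $K'(a|x,y)$ on $O$. It produces the distributions

$$
\begin{aligned}
p_1(a,a')&=\int K(a|x,y)\,K'(a'|x,y')\,dx\,dy\,dy',\\
p_2(a,a')&=\int K(a|x,y)\,K'(a'|x',y)\,dx\,dx'\,dy .
\end{aligned}
$$

Let $\mathcal S_O$ be the convex hull of all such pairs $(p_1,p_2)$.

**Lemma 1.** *The set $\mathcal S_O$ is compact.*

*Proof.* It suffices to show that the set of pairs produced by models is closed. For a model, let $(F,F')$ be the averages of $(K,K')$ over $y$, and let $(G,G')$ be their averages over $x$. These are random vectors, with $p_1=\mathbb E[F\otimes F']$ and $p_2=\mathbb E[G\otimes G']$. Given $(x,y)$, draw $a$ from $K$ and $a'$ from $K'$.

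Along a subsequence of any sequence of models, the law of $(F,F',G,G',a,a')$ converges weakly. In the limit, $(F,F')$ and $(G,G')$ remain independent. The identities $\mathbb E[h(F,F')1_{a=o}]=\mathbb E[h(F,F')F_o]$ for continuous $h$ also persist, as do their three analogues.

Take the limiting laws of $(F,F')$ and $(G,G')$ as the spaces $X$ and $Y$. Take the conditional laws of $a$ and $a'$ as $K$ and $K'$. The averages of this model are again $F,F',G,G'$, so it produces the limiting pair. ∎

## 3 Causal compatibility

### 3.1 Network scenarios

We follow [2]. A *scenario* has finitely many strategies, each with a fixed number of inputs, and finitely many networks. A network has finitely many sources and agents. Each agent is assigned a strategy and an ordered list of distinct sources, one for each input. The sources are independent and uniform on $[0,1]$. A choice of response functions with $k$ outcomes, one for each strategy, yields a tuple of distributions, one for each network.

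Let $\mathcal L_k$ be the set of tuples obtained from deterministic, Riemann integrable response functions. This is the compatible set of [2].

Let $\mathcal C_k$ be the closed convex hull of the tuples obtained from measurable response functions with local randomness. Allowing local randomness, global randomness or limits gives sets between $\mathcal L_k$ and $\mathcal C_k$. Our negative results hold for all of them.

### 3.2 Contacts

Input $i$ of a strategy $A$ is *in contact* with input $i'$ of a strategy $A'$ if some network has two agents, using $A$ and $A'$, that have exactly one source in common and receive it at these inputs.

**Definition 2.** A scenario has a *double contact* if there are strategies $A,A'$, possibly equal, inputs $i_1\ne i_2$ of $A$, and inputs $i_1'\ne i_2'$ of $A'$, such that $i_1$ is in contact with $i_1'$ and $i_2$ is in contact with $i_2'$.

The Sleeper has a double contact, with one strategy or with two. So does any network containing two agents $A(x,y)$, $A(y,z)$ on three distinct sources: take $A'=A$, $(i_1,i_2)=(1,2)$ and $(i_1',i_2')=(2,1)$. This includes the one-strategy triangle. Another example is the line $A(w,x)$, $B(x,y)$, $A(y,z)$.

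## 4 Universality: motivation

### 4.1 Observing a random vector

Suppose that the left input carries a vector $\xi\in[0,1]^J$. Suppose that the right input carries an index $j\in J$ and a uniform number $v$, which we call a *ruler*. The Sleeper announces $j$ and whether $v<\xi_j$.

Averaging this bit over $v$ gives $\xi_j$, so $p_1$ reveals the second moments of $\xi$. Averaging it over the left input gives the tail function of $\xi_j$, so $p_2$ can certify linear equations for that function. Such equations determine the law of a number with independent, identically distributed (i.i.d.) digits. We use these two kinds of constraints to write a tiling of the quadrant into the digits of $\xi$.

### 4.2 Certifying the ruler

An arbitrary model need not contain a ruler. We prove an inequality by which an approximate ruler on one input certifies an approximate ruler on the other, with the error multiplied by an absolute constant. Placing $\beta$ rulers end to end and rescaling divides the error by $\beta$. For large $\beta$, passing from one input to the other and back is then a contraction, and the error must vanish. This step uses both contacts.

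### 4.3 Hiding the computation

An instance of causal compatibility specifies *all* outcome probabilities. These would normally depend on the infinite tiling, and could not be written down. However, a network with $N$ sources reads at most $N$ coordinates of $\xi$. We mask the tiling so that any $N$ coordinates have an explicit law that does not depend on it. For this we adapt the private circuits of Ishai, Sahai and Wagner [10] and the table masking of Coron [11].

## 5 Universality: formal aspects

### 5.1 Definition

A set $E\subseteq[0,1]^d$ is *effectively closed* if an algorithm lists open rational boxes whose union meets the cube exactly in the complement of $E$. A *rational family* is a map from $[0,1]^d$ to tuples of distributions whose entries are quotients of polynomials over $\mathbb Q$, with denominators that do not vanish on the cube.

**Definition 3.** A scenario is *universal* if, for every $d\geq1$, every effectively closed $E\subseteq[0,1]^d$ and all sufficiently large $k$, there is a rational family $P$ such that

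$$
\theta\in E\ \Rightarrow\ P(\theta)\in\mathcal L_k,\qquad\qquad \theta\notin E\ \Rightarrow\ P(\theta)\notin\mathcal C_k .
$$

### 5.2 Results

**Theorem 4 (Universality).** *Every scenario with a double contact is universal.*

No larger class of sets could occur in Definition 3.

**Proposition 5.** *For every scenario and every rational family $P$, the set $P^{-1}(\overline{\mathcal L_k})$ is effectively closed.*

*Proof.* Let $\mathcal I_n$ be the set of tuples that pass the postselected inflation test of [2] with two copies and $n$ source values. By [2, section 6.3], we have $\mathcal L_k\subseteq\bigcap_n\mathcal I_n\subseteq\overline{\mathcal L_k}$, where $n$ ranges over all sufficiently large integers.

Each $\mathcal I_n$ is the projection of an explicit compact semialgebraic set. The intersection is therefore closed, and equals $\overline{\mathcal L_k}$. Using Tarski's decision procedure for the reals, list the open rational boxes on which $P$ avoids some $\mathcal I_n$. ∎

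**Corollary 6 (Undecidability).** *Fix a universal scenario. For all sufficiently large $k$, and every set $\mathcal M$ with $\mathcal L_k\subseteq\mathcal M\subseteq\mathcal C_k$, the following hold.*

1. *It is undecidable whether a given rational tuple belongs to $\mathcal M$.*
2. *The set $\mathcal M$ is not definable in the real field with exponentiation. In particular, no finite system of polynomial and entropic inequalities describes it, even with auxiliary real variables.*
3. *No computable function of a rational tuple outside $\overline{\mathcal L_k}$ bounds the first inflation level that rejects it.*

*Proof.* The set $E=\{0\}\cup\{1/n:\text{the }n\text{-th Turing machine does not halt}\}$ is effectively closed. Let $P$ be its rational family. The rational tuple $P(1/n)$ is computable from $n$, and lies in $\mathcal M$ exactly when the machine does not halt. This proves the first claim. The third follows because each inflation level is decidable.

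If $\mathcal M$ were definable, then so would be $E=P^{-1}(\mathcal M)$. By Wilkie's theorem [12], definable subsets of $\mathbb R$ are finite unions of points and intervals, and $E$ is not of this form. ∎

### 5.3 The construction

Two real random variables are *comonotone* if their joint law is obtained by applying their quantile functions to a common uniform variable. The following proposition is proved in appendix A.

**Proposition 7 (Hiding).** *Let $N\ge3$, and let $E\subseteq[0,1]^d$ be effectively closed. There exist a finite set $J$, an integer $\beta\ge2^{18}$, and the following data.*

* *For each $j\in J$, a law $\pi_{j,\theta}$ on $\{0,\dots,\beta-1\}$, polynomial in $\theta\in[0,1]^d$. We write $\nu_{j,\theta}$ for the law of a number whose base-$\beta$ digits are i.i.d. with law $\pi_{j,\theta}$.*
* *A finite list of linear relations on $\mathbb R^J$, and a list of pairs of elements of $J$. The laws $\nu_{j,\theta}$ of the members of these pairs do not depend on $\theta$.*
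* *Subsets of $J$, called windows, such that any $N$ elements of $J$ lie in a common window.*
* *For each window $I$ and each $\theta$, a law $\mu^I_\theta$ on $[0,1]^I$ of the following form. The digits of coordinate $j$ are cut into blocks of a length $\lambda_j$ that depends only on $I$ and $j$. The tuples of $n$-th blocks, for $n\geq1$, are i.i.d. Their law is polynomial in $\theta$ over $\mathbb Q$, and its support does not depend on $\theta$.*

*Call a random vector $(\xi_j)_{j\in J}$ $\theta$-admissible if each $\xi_j$ has law $\nu_{j,\theta}$, the listed relations hold almost surely, and the listed pairs are comonotone. Then:*

1. *If $\theta\in E$, some $\theta$-admissible vector has law $\mu^I_\theta$ on every window $I$.*
2. *If $\theta\notin E$, there is no $\theta$-admissible vector.*

For $\theta\in E$ we define the *honest strategy*. Each source $x$ carries four independent items:

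* a uniform index $j(x)\in J$;
* a uniform digit $c(x)\in\{0,\dots,\beta-1\}$;
* a uniform number $u(x)\in[0,1]$;
* a copy $\xi(x)$ of the vector in Proposition 7(1).

The *label* of the source is $\ell=(j,c)$, and we set $v=(c+u)/\beta$. With brackets denoting indicators, the outcome is

$$
a(x,y)=\big(\ell(x),\ell(y),b_1,b_2,b_3,b_4\big),
$$

$$
\begin{aligned}
b_1&=[\,j(x)=j(y),\ v(y)<u(x)\,], & b_3&=[\,v(y)<\xi_{j(y)}(x)\,],\\
b_2&=[\,j(x)=j(y),\ v(x)<u(y)\,], & b_4&=[\,u(y)<\xi_{j(y)}(x)\,].
\end{aligned}\tag{1}
$$

Let $O$ be the finite set of all tuples consisting of two labels and four bits. The next two propositions are proved in appendices B and C.

**Proposition 8 (Rationality).** *For $\theta\in E$, the honest strategy can be realized by a Riemann integrable function of two uniform sources. There is a rational family $Q$, defined on the whole cube, such that for $\theta\in E$ the distribution $Q(\theta)$ is the law of the array $(a(x_s,x_t))_{s\ne t}$ for $N$ independent sources.*

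Let $q(\theta)$ be the pair of marginals of $Q(\theta)$ on the entries $((1,2),(1,3))$ and $((1,3),(2,3))$.

**Proposition 9 (Rigidity).** *There are finitely many affine functions of $(p_1,p_2)$, with coefficients polynomial in $\theta$, that have the following properties. For $\theta\in E$, they vanish at $q(\theta)$. For any $\theta$, if they all vanish at a point of $\mathcal S_O$, then a $\theta$-admissible vector exists.*

*Proof of Theorem 4.* We may assume that $E$ has nonempty interior. Indeed, if $\tilde P$ is a family for $\frac13E\cup[\frac23,1]^d$, then $\theta\mapsto\tilde P(\theta/3)$ is a family for $E$. With this assumption, every identity between rational functions that holds on $E$ holds on the whole cube.

Let $N\geq3$ bound the number of sources in each network. The functions of Proposition 9 vanish at $q(\theta)$ for every $\theta$. Proposition 7(2) then gives

$$
\theta\notin E\ \Rightarrow\ q(\theta)\notin\mathcal S_O. \tag{2}
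$$

Take the outcome set $O\times O$, and put $k=|O|^2$. Let $A$ apply $a$ to its inputs $(i_1,i_2)$ and write the result in the first half of its outcome. Let $A'$ apply $a$ to its inputs $(i_1',i_2')$ and write the result in the second half. All remaining halves of all strategies are constant. Applying this rule to an array with law $Q(\theta)$ defines a rational family $P$, with $P(\theta)\in\mathcal L_k$ for $\theta\in E$.

Given any tuple of distributions, consider each of the two contacts. Retain the first half of the outcome of its $A$-agent and the second half of the outcome of its $A'$-agent. This defines a linear map $\Pi$ to pairs $(p_1,p_2)$.

For arbitrary response functions, averaging $A$ and $A'$ over their other inputs gives a model that produces this pair. This is because the two agents of a contact have no other source in common. Lemma 1 therefore gives $\Pi(\mathcal C_k)\subseteq\mathcal S_O$.

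We have $\Pi P(\theta)=q(\theta)$ on $E$, and hence everywhere. By (2), $P(\theta)\notin\mathcal C_k$ for $\theta\notin E$. For larger $k$, give the extra outcomes probability zero in $P$, and let $\Pi$ identify them with a fixed outcome. ∎

## 6 Application: two classifications

Call a scenario *semialgebraic* if, for every $k$, the set $\mathcal L_k$ is compact and semialgebraic over $\mathbb Q$. Membership of rational tuples is then decidable, so such a scenario is not universal.

### 6.1 One strategy

**Theorem 10.** *Consider a scenario with a single strategy, which has at least two inputs. Assume that it has exactly two inputs, or that no two agents have more than one source in common. The scenario is semialgebraic in the following two cases.*

1. *There is an input $i$ such that any two agents with a common source either have identical lists of sources, or have just one common source and both receive it at input $i$.*
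2. *The strategy has two inputs, and any two agents with a common source have both sources in common.*

*In every other case the scenario is universal.*

*Proof.* In case 1, let $\varphi(x)$ be the outcome distribution given that input $i$ equals $x$. Let $n$ bound the number of agents in a network. After identical agents are merged, every connected component is a star. The tuple of distributions is thus a polynomial function of $\int\varphi(x)^{\otimes n}dx$.

This tensor lies in the convex hull of the $n$-th tensor powers of probability vectors. By Carathéodory's theorem, that hull is compact and semialgebraic. Each of its points is attained by a step function: input $i$ selects one of finitely many probability vectors, and another input samples from it.

In case 2, the tuple is a polynomial function of the law of $(A(x,y),A(y,x))$, which is symmetric. Every symmetric law occurs. To obtain it, sample a pair $(a,a')$ from that law using the uniform variable $\max(x,y)^2$. Then output $a$ if $x<y$, and $a'$ otherwise.

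Suppose that neither case applies. A contact between two different inputs gives a double contact. So do two different inputs that are each in contact with themselves. Theorem 4 covers these situations. Up to exchanging the inputs, the only remaining one has two inputs, a pair of agents $A(x,y),A(y,x)$, and a pair $A(x,y),A(x,y')$.

We adapt the proof of Theorem 4. Define $P$ using $A(x,y)=(a(x,y),a(y,x))$. Let $\Pi$ read the law of the first halves and the law of the second halves from the pair $A(x,y),A(x,y')$. Let $\varepsilon$ be the probability that the first half of $A(x,y)$ differs from the second half of $A(y,x)$. Both $\Pi$ and $\varepsilon$ are linear in the tuple. The identities $\Pi P=q$ and $\varepsilon(P)=0$ hold on $E$, and hence everywhere.

For an arbitrary response function, let $K(\cdot|x,y)$ be the law of the first half of $A(x,y)$. Let $\tilde K(\cdot|x,y)$ be the law of the second half of $A(y,x)$. Their mean total variation distance is at most $\varepsilon$.

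The map $\Pi$ returns $p_1$ of the model $(K,K)$ and $p_2$ of the model $(\tilde K,\tilde K)$. Its value is therefore within total variation distance $2\varepsilon$ of $\mathcal S_O$. By convexity and continuity, this bound extends to $\mathcal C_k$. Now (2) completes the proof. ∎

### 6.2 Triangle network

**Theorem 11.** *Assign strategies to the three agents of the triangle in any way, with their inputs in any order. If two agents with the same strategy receive their common source at different inputs, the scenario is universal. Otherwise it is semialgebraic.*

*Proof.* The first claim follows from Theorem 4. It always applies when there is only one strategy, since the three first inputs cannot be paired off by the sources. The case of three distinct strategies is the theorem of [1].

Up to relabeling, the remaining case is $A(x,z)$, $A(y,z)$, $C(x,y)$. The distribution is linear in the law of $z$. By Carathéodory's theorem, $z$ may be restricted to at most $k^3$ values $z_s$, with suitable weights.

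Call $(A(x,z_s))_s$ the type of $x$. The distribution is polynomial in the weights of the $z_s$, the law of the type, and the law of the outcome of $C$ given the types of $x$ and $y$. These parameters range over a product of simplices, and every choice of them is realized by step functions. ∎

In particular, it is undecidable whether a rational distribution has a one-strategy model on the triangle, *even under the promise that it has a three-strategy model*. Indeed, the promise is decidable by [1], and a distribution that violates it has no one-strategy model. The phenomenon found in [3] therefore cannot be recognized algorithmically among classical models.

## 7 Outlook

Inflation decides compatibility to any prescribed accuracy [2]. Our results show that, with same-strategy constraints, no algorithm can in general decide it exactly.

**Further developments?** We have not classified all scenarios with several strategies. For example, a long line whose strategies repeat with period three has no double contact, and we do not know whether it is universal. We also do not know how many outcomes undecidability requires. The binary one-strategy triangle remains open.

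**Quantum analogues?** Our proof treats a source as a random variable that holds all the coordinates $\xi_j$ at once. It would be interesting to know whether quantum sources can realize $P(\theta)$ for some $\theta\notin E$.

## A Hiding: proof of Proposition 7

### A.1 From the set $E$ to a tiling problem

Let $m=N+1$ and $\Sigma=\{0,\dots,d\}$. Define a law $\alpha_\theta$ on $\Sigma$ by $\alpha_\theta(c)=(1+\theta_c)/(3d)$ for $c\ge1$, with the remaining mass at $0$. Every letter has positive probability.

**Lemma 12.** *There are a set $\mathcal B$ of $m$-tuples of infinite words over $\Sigma$, and a Turing machine that halts exactly on the tuples outside $\mathcal B$, with the following properties.*

1. *If $\theta\in E$, there is a law on $\mathcal B$ under which any $m-1$ of the words are independent, each with law $\alpha_\theta^{\mathbb N}$.*
2. *If $\theta\notin E$, a random tuple whose words each have law $\alpha_\theta^{\mathbb N}$ is almost surely outside $\mathcal B$.*

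*Proof.* Let $\mathcal A$ be the set of words for which some $\theta\in E$ satisfies the following for all $s\ge1$: the frequency vector of the first $2\cdot8^s$ letters is within Euclidean distance $2^{-s}$ of $\alpha_\theta$. Let $\mathcal B$ consist of the tuples with at least one word in $\mathcal A$.

By compactness, a word is outside $\mathcal A$ exactly when, for some $s$, no point of the cube both satisfies the first $s$ conditions and avoids the boxes listed within $s$ steps. This is decidable for each $s$, which gives the machine.

If $\theta\notin E$, the strong law of large numbers gives $\alpha_\theta^{\mathbb N}(\mathcal A)=0$. This proves the second claim.

If $\theta\in E$, Chebyshev's inequality bounds the probability of failing condition $s$ by $2^{-s-1}$. Hence $\alpha_\theta^{\mathbb N}(\mathcal A)\ge\frac12$. The function $\psi=1-1_{\mathcal A}/\alpha_\theta^{\mathbb N}(\mathcal A)$ has mean zero, takes values in $[-1,1]$, and equals $1$ outside $\mathcal A$. The density $1-\prod_i\psi(\omega_i)$ with respect to the product law has the required properties. ∎

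We use the classical simulation of machines by tiles [13]. A tile is a quadruple of colors (left, right, bottom, top), and adjacent tiles must agree on their common side.

**Lemma 13.** *For some $M>d$, there is a nonempty finite set of tiles with colors in $G=\mathbb Z_M^m\supseteq\Sigma^m$ that has the following property. The quadrant has a tiling with color $0$ along its left border and a word $\omega\in(\Sigma^m)^{\mathbb N}$ along its bottom border if and only if $\omega\in\mathcal B$. The tiling is then unique and depends measurably on $\omega$.*

*Proof.* Write the machine as a cellular automaton on a one-sided tape, over an alphabet containing $\Sigma^m$. Its rule is $\phi(c_-,c,c_+)$ in the interior and $\phi_0(c,c_+)$ at the first cell. On its first step, $\phi_0$ marks that cell and creates the head.

For every symbol $c$ that does not contain the halting state, and all $c_-,c_+$, take the tiles

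$$
\big((c_-,c),\,(c,c_+),\,c,\,\phi(c_-,c,c_+)\big),\qquad \big(0,\,(c,c_+),\,c,\,\phi_0(c,c_+)\big).
$$

Each row of a tiling performs one step of the automaton. For large $M$, we can embed the pairs of symbols in $G\setminus\{0\}$, and embed the symbols in $G$ while fixing $\Sigma^m$. ∎

Enumerate the tiles by a map $\chi:\mathbb Z_h\to G^4$. A *table* is any map $\mathbb Z_h\to G^4$. The tables form a finite abelian group.

### A.2 The streams

A *stream* is a sequence indexed by $n\ge1$. Its dilation $z^{\uparrow s}$ equals $z(n)$ at position $sn$, and $0$ at positions not divisible by $s$. We store the cell $(a,b)$ of the quadrant at position $2^a3^b$, as in the theory of multiplicative subshifts [14].

There are rows $r\in\{1,\dots,m\}$ and columns $i\in\mathbb Z_m$, with the following *basic streams*.

* **Row $r$** consists of a $\mathbb Z_h$-valued stream $t^r$ and, for all $i$, a table-valued stream $\zeta^r_i$ and $G$-valued streams $\rho^r_i,\sigma^r_i$. These streams belong to no column.
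* **Column $i$** consists of table-valued streams $Z^r_i$ and $G$-valued streams $L^r_i,B^r_i$, for $0\le r\le m$, and of $G$-valued streams $R_i,T_i,\tilde R_i,\tilde T_i,\eta_i$. These streams belong to no row.

We require the following equations at every position, for all $i$ and all $1\le r\le m$:

$$
\begin{gathered}
Z^0_i=[i=0]\,\chi,\qquad Z^r_i=Z^{r-1}_i(\,\cdot+t^r)+\zeta^r_i-\zeta^r_{i-1},\\
Z^m_i(0)=(L^m_i,R_i,B^m_i,T_i),\\
L^0_i=\tilde R_i,\qquad L^r_i=L^{r-1}_i+\rho^r_i-\rho^r_{i-1},\\
B^0_i=\tilde T_i+\eta_i,\qquad B^r_i=B^{r-1}_i+\sigma^r_i-\sigma^r_{i-1}.
\end{gathered}\tag{3}
$$

Here the arguments of $Z$ refer to table entries. We also require

$$
\tilde R_i=R_i^{\uparrow2},\qquad \tilde T_i=T_i^{\uparrow3}. \tag{4}
$$

The *input law* of $\eta_i$ is the following. The stream vanishes at multiples of $3$. At the other positions, its $i$-th coordinate takes i.i.d. values with law $\alpha_\theta$, and its other coordinates vanish.

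For each equation in (3), add a *check stream* that lists, at each position, the letters of the basic streams in that equation. There are at most five such letters. Let $J$ be the set of all basic and check streams.

Each element of $J$ involves at most one row and at most one column. Define the window $I(r,i)$ to consist of the streams that involve neither row $r$ nor column $i$. Since $m>N$, any $N$ streams lie in a common window.

### A.3 The law on a window

Fix $(r,i)$ and any $\theta$. Draw the following *seeds* independently.

* The streams of all rows other than $r$ have i.i.d. uniform letters.
* The streams $Z^r_{i'}$, for $i'\ne i$, have i.i.d. uniform letters.
* The streams $\eta_{i'}$, for $i'\ne i$, have their input laws.

In each column $i'\ne i$, compute the other streams from (3) and (4), omitting the equations that involve row $r$. The streams $Z^s$ are computed upwards from $Z^0$ when $s<r$, and upwards from $Z^r$ when $s>r$. The streams $L^s,B^s$ are computed upwards from $L^0,B^0$ when $s<r$, and downwards from $L^m,B^m$ when $s\ge r$. This defines a law on the window.

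Assign block lengths as follows.

* The streams $\tilde R$, and $L^s,\rho^s$ with $s<r$, have block length $2$.
* The streams $\tilde T,\eta$, and $B^s,\sigma^s$ with $s<r$, have block length $3$.
* All other basic streams have block length $1$.

Every retained equation in (3) involves a single block length, which we assign to its check stream. The $n$-th blocks of all streams are then a fixed function of the $n$-th blocks of the seeds. They are therefore i.i.d. in $n$. Their law is polynomial in $\theta$ over $\mathbb Q$, and its support is constant.

We now turn streams into numbers. Code the letters of basic streams by $0,\dots,\Lambda-1$, where $\Lambda\ge2$. Code a check letter $(z_0,z_1,\dots)$ by $\sum_s\Lambda^sz_s$. Put $\beta_0=\Lambda^5+1$, and associate to a stream $z$ the number $\sum_nz(n)\beta_0^{-n}$. The digit $\beta_0-1$ never occurs, so the number determines the stream.

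Put $\beta=\beta_0^6\ge2^{18}$. Grouping blocks in sixes gives laws $\mu^I_\theta$ of the required form. For each $j$, fix a window that contains it. Since its block length divides $6$, its base-$\beta$ digits are i.i.d. This defines $\pi_{j,\theta}$.

The listed linear relations say that the number of a check stream equals $\sum_s\Lambda^s\xi_{z_s}$. The listed pairs are $(R_i,\tilde R_i)$ and $(T_i,\tilde T_i)$. In every window containing them, $R_i$ and $T_i$ have i.i.d. uniform letters. The laws in these pairs therefore do not depend on $\theta$.

Dilation preserves the lexicographic order, so (4) makes these pairs comonotone. Conversely, a comonotone coupling is determined by its marginals. A comonotone pair with the prescribed marginals thus satisfies (4) almost surely.

### A.4 Conclusion

**Claim:** if $\theta\notin E$, there is no $\theta$-admissible vector.

Suppose that such a vector exists, and decode its coordinates into streams. The linear relations involve no carries, so each check stream lists the letters of its basic streams. Its law is supported on solutions of its equation. Hence (3) holds almost surely, as does (4).

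Sum over the columns, so that the masks $\zeta,\rho,\sigma$ cancel. At each position,

$$
(L,R,B,T):=\sum_i(L^m_i,R_i,B^m_i,T_i)=\chi(t^1+\dots+t^m)
$$

is a tile. Moreover, $L=R^{\uparrow2}$ and $B=T^{\uparrow3}+\sum_i\eta_i$.

The positions $2^a3^b$ therefore carry a tiling of the quadrant with left border $0$. Its bottom word is formed by the letters of the $\eta_i$ at the positions $2^a$. By Lemma 13, this word lies in $\mathcal B$ almost surely. Each $\eta_i$ has its input law, which contradicts Lemma 12(2).

**Claim:** if $\theta\in E$, some $\theta$-admissible vector has the prescribed law on every window.

For each $e$ coprime to $6$, independently draw a tuple from Lemma 12(1). Write it into the streams $\eta_i$ at the positions $2^ae$, and assign its tiling to the positions $2^a3^be$. Given these choices, proceed as follows, with fresh randomness at each position.

1. Draw $(t^r)_r$ uniformly, subject to its sum being the index of the assigned tile. Draw the $\zeta^r_i$ independently and uniformly.
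2. Compute $Z,L^m,R,B^m,T$ at all positions, and then $\tilde R,\tilde T,L^0,B^0$. Since the tilings are valid, $\sum_iL^0_i=\sum_iL^m_i$ and $\sum_iB^0_i=\sum_iB^m_i$.
3. Draw $\rho$ uniformly among the solutions of $\sum_r(\rho^r_i-\rho^r_{i-1})=L^m_i-L^0_i$, for all $i$. Draw $\sigma$ in the same way for $B$. Compute the remaining streams.

Over any finite abelian group, the map $(z_i)\mapsto(z_i-z_{i-1})$ is a homomorphism onto the vectors of sum zero. Step 3 is therefore possible, and (3) and (4) hold.

Fix a window $I(r,i)$, and condition on the inputs. The $t^s$ and $\zeta^s$ with $s\ne r$ are independent and uniform. Given them, $Z^r$ is a fixed vector plus a uniform vector of sum zero. Its coordinates outside column $i$ are thus independent and uniform.

In step 3, every choice of the rows other than $r$ has the same number of completions. Those rows of $\rho$ and $\sigma$ are therefore uniform and independent of everything drawn earlier.

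None of these conditional laws depends on the inputs. Finally, by Lemma 12(1), the inputs outside column $i$ are independent and have their input laws. The seeds thus have exactly the law of section A.3, and so does the whole window. In particular, the vector is admissible. ∎

## B Rationality: proof of Proposition 8

**Integrability.** The label of a source and the digits of $u$ and $\xi$ form a random point of a countable product of finite sets. Embed this compact space in $\mathbb R$, and generate the point by applying its quantile function to a uniform source. This function is continuous outside a countable set.

Every comparison in (1) is between independent numbers, at least one of which has no atoms. Ties therefore have probability zero. Hence $a$ is continuous almost everywhere, and the indicators of its outcomes are Riemann integrable.

**Definition of $Q$.** Fix the labels of the $N$ sources, and choose a window $I$ containing all their indices $j(x)$. Only coordinates in $I$ occur in (1). For any $\theta$, draw independent vectors $\xi(x)$ with law $\mu^I_\theta$ and independent uniform numbers $u(x)$, and evaluate (1). Averaging over the labels defines a distribution $Q(\theta)$. For $\theta\in E$, it is the honest distribution by Proposition 7(1).

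**Dependence on $\theta$.** Keep the labels fixed. At step $n$, reveal the $n$-th block of every $\xi_j(x)$ with $j\in I$, and the next $\lambda_{j(x)}$ digits of every $u(x)$. The digits of $v(x)$ are $c(x)$ followed by those of $u(x)$. They can be produced at the same speed by remembering one digit.

Each comparison in (1) is between two numbers that are read at the same speed. This is why $b_1$ and $b_2$ require $j(x)=j(y)$. The remembered digits and the status of each comparison (smaller, larger or undecided) thus form a finite Markov chain. Its transition probabilities are polynomial in $\theta$ over $\mathbb Q$, and its set of reachable states does not depend on $\theta$.

Ties have probability zero, so all comparisons are eventually decided, almost surely. The same then holds from every reachable state. Let $U(\theta)$ be the transition matrix restricted to the reachable states with an undecided comparison. Its powers tend to zero, so $\mathrm{Id}-U(\theta)$ is invertible on the whole cube. By Cramer's rule, the probabilities of the final results are rational functions of $\theta$ without poles on the cube. ∎

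## C Rigidity: proof of Proposition 9

### C.1 Two lemmas on kernels

All norms and inner products are those of $L^2$ for a probability measure. For a $[0,1]$-valued function $f$ with distribution function $F$ and quantile function $F^{-1}$, set

$$
w(f)^2=\int_0^1(F^{-1}(t)-t)^2dt=\int_0^1(F(t)-t)^2dt .
$$

The integrals agree because both equal the integral of $2|s-t|$ over the region between the graph of $F$ and the diagonal.

The number $w(f)$ is the minimum of $\|f-U\|$ over all couplings of $f$ with a uniform variable $U$. We may take $U$ on the same space as $f$, after multiplying that space by $[0,1]$. For two such functions, define

$$
D(f,f')=w\Big(\frac{f+f'}2\Big)^2+\|f-f'\|^2 .
$$

It vanishes exactly when $f=f'$ and this function is uniform.

Let $W,W':X\times Y\to[0,1]$ be measurable kernels. Write $f,f'$ for their averages over $y$, and $g,g'$ for their averages over $x$. Put $\bar f=(f+f')/2$.

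**Lemma 14.** *Let $V$ be a uniform variable on $Y$. Put $H(x,y)=[V(y)<\bar f(x)]$ and $S=\iint|V-\bar f|\,|W-H|$, and define $S'$ in the same way from $W'$. Then*

$$
\langle V,g\rangle+\langle V,g'\rangle-\langle f,f'\rangle=S+S'+\tfrac14\|f-f'\|^2 .
$$

*In particular, the left side is nonnegative. If it vanishes, then $W=W'=[V<f]$ almost everywhere.*

*Proof.* The product $(V-\bar f)(W-H)$ is nonnegative, and likewise for $W'$. We also have $\int H\,dy=\bar f$ and $\int VH\,dy=\bar f^2/2$. Therefore

$$
S+S'=\iint(V-\bar f)(W+W'-2H)=\langle V,g+g'\rangle-\|\bar f\|^2 .
$$

Now use $\|\bar f\|^2=\langle f,f'\rangle+\frac14\|f-f'\|^2$. The last claim follows because $V(y)\ne\bar f(x)$ almost everywhere. ∎

**Lemma 15 (Main lemma).** *Let $\kappa=2^{-13}$. For any measurable $r,r':Y\to[0,1]$, the quantity*

$$
\mathcal T=\langle r',g\rangle+\langle r,g'\rangle-\langle f,f'\rangle+\langle1-r,1-r'\rangle-\tfrac13+\kappa\,\langle g+r-1,\ g'+r'-1\rangle
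$$

*satisfies*

$$
\mathcal T\ \ge\ 2^{-15}D(f,f')-2^{20}D(r,r').
$$

*It vanishes if $r=r'=V$ and $W=W'=[V<U]$, with $V$ uniform on $Y$ and $U$ uniform on $X$.*

*Proof.* In the last situation, $f=f'=U$ and $g=g'=1-V$. Then $\mathcal T=\frac16+\frac16-\frac13+\frac13-\frac13=0$.

In general, put $w=w(\bar f)$. Choose a uniform $U$ on $X$ with $\|\bar f-U\|=w$, and a uniform $V$ on $Y$ that attains $w((r+r')/2)$. Put $\epsilon=r-V$ and $\epsilon'=r'-V$. By the parallelogram law,

$$
\mathcal E^2:=\|\epsilon\|^2+\|\epsilon'\|^2\le2D(r,r').
$$

Let $H,S,S'$ be as in Lemma 14, and put $\gamma=g+V-1$ and $\gamma'=g'+V-1$. Expanding $\mathcal T$ gives

$$
\mathcal T=S+S'+\tfrac14\|f-f'\|^2+\kappa\langle\gamma,\gamma'\rangle+(1+\kappa)\big(\langle\epsilon',\gamma\rangle+\langle\epsilon,\gamma'\rangle+\langle\epsilon,\epsilon'\rangle\big). \tag{5}
$$

Let $F$ be the distribution function of $\bar f$. Put $\gamma_0=V-F(V)$ and $\delta=\int(W-H)\,dx$, and define $\delta'$ from $W'$. Then $\gamma=\gamma_0+\delta$, $\gamma'=\gamma_0+\delta'$ and $\|\gamma_0\|=w$.

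**Claim:** $\|\delta\|^2\le2^{13}S+w^2/16$, and likewise for $\delta'$ and $S'$.

We have $\|\delta\|^2\le\iint|\delta(y)|\,|W-H|$. Let $\eta=2^{-12}$, and split $X\times Y$ into three regions.

* Where $|V-\bar f|\ge\eta|\delta|$, the integral is at most $S/\eta$.
* Where $|V-\bar f|<\eta|\delta|$ and $|\delta|\le8|\bar f-U|$, the integrand is at most $8|\bar f-U|$. For fixed $x$, the relevant $y$ have measure at most $16\eta|\bar f-U|$. The integral is at most $128\eta w^2$.
* In the remaining region, $|U-V|<|\delta|/4$. For fixed $y$, the relevant $x$ have measure at most $|\delta|/2$. The integral is at most $\|\delta\|^2/2$.

Thus $\|\delta\|^2\le2S/\eta+256\eta w^2$, which is the claim.

Put $\Delta^2=\|\delta\|^2+\|\delta'\|^2$ and $Z^2=w^2+\Delta^2$. The claim gives $S+S'\ge\kappa(\Delta^2-w^2/8)$. Also,

$$
\langle\gamma,\gamma'\rangle=\tfrac12\|\gamma_0+\delta+\delta'\|^2+\tfrac12(w^2-\Delta^2)\ge\tfrac12(w^2-\Delta^2).
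$$

Hence $S+S'+\kappa\langle\gamma,\gamma'\rangle\ge\frac38\kappa Z^2$.

Since $\|\gamma\|^2+\|\gamma'\|^2\le4Z^2$, the last term of (5) has absolute value at most

$$
4Z\mathcal E+\mathcal E^2\le\tfrac\kappa8Z^2+\Big(\frac{32}\kappa+1\Big)\mathcal E^2 .
$$

Altogether, $\mathcal T\ge\frac\kappa4w^2+\frac14\|f-f'\|^2-(2^{18}+1)\mathcal E^2$. This implies the lemma. ∎

### C.2 The tests

We construct a finite sequence of *tests*. Each is an affine function of $(p_1,p_2)$, with coefficients polynomial in $\theta$. Each vanishes for the honest strategy when $\theta\in E$. Each is nonnegative on every model for which the earlier tests vanish.

A point of $\mathcal S_O$ is a finite mixture of models. If all the tests vanish on the mixture, then by induction they vanish on every model of positive weight. It therefore suffices to extract an admissible vector from a single such model.

For $\phi:O\to\mathbb R$, let $f_\phi(x)$ and $g_\phi(y)$ be the averages of $\sum_a\phi(a)K(a|x,y)$ over $y$ and over $x$, respectively. Define $f'_\phi,g'_\phi$ from $K'$. The quantities

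$$
\langle f_\phi,f'_\psi\rangle\qquad\text{and}\qquad\langle g_\phi,g'_\psi\rangle \tag{6}
$$

are linear in $p_1$ and in $p_2$, respectively.

**Step 1: labels.** Test the probability under $p_1$ that the two outcomes have different left labels. Test also the probability under $p_2$ that they have different right labels.

When these vanish, both strategies almost surely report the same left label, which is a function of $x$ alone. The same holds for the right label and $y$. This defines parts $X_{j,c}$ and $Y_{j,c}$. Write $X_j$ and $Y_j$ for their unions over $c$.

**Step 2: sizes.** Let $\phi$ be the indicator that the right label is $(j,c)$, minus $1/(\beta|J|)$. Then $f_\phi$ and $f'_\phi$ are the same constant. The test $\langle f_\phi,f'_\phi\rangle$ is its square, and forces $Y_{j,c}$ to have measure $1/(\beta|J|)$. Do the same for $X_{j,c}$.

From now on, unions of parts carry their normalized measures. On a product of two such unions, each bit gives two kernels: its probability of being $1$ under $K$, and under $K'$. Their averages, extended by zero, are functions $f_\phi,g_\phi,f'_\phi,g'_\phi$ with $\phi$ independent of the model. So are the indicators of parts. Each inner product below pairs an unprimed function with a primed one, and is thus a fixed linear combination of the quantities (6).

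**Step 3: rulers.** Take the kernels of $b_1$ on $X_{j,c}\times Y_j$, and call their averages over $y$ the functions $u,u'$ on $X_{j,c}$. Take the kernels of $b_2$ on $X_j\times Y_{j,c}$, and call their averages over $x$ the functions $u,u'$ on $Y_{j,c}$. On both spaces, put $v=(c+u)/\beta$ and $v'=(c+u')/\beta$. For the honest strategy these are the functions of section 5.3.

For each $(j,c)$, form $\mathcal T$ from the kernels of $b_1$, with $(r,r')=(v,v')$ on $Y_j$. Form it also from the transposed kernels of $b_2$, with $(r,r')=(v,v')$ on $X_j$. The test $\tau$ is the sum of all these quantities. It vanishes for the honest strategy by Lemma 15.

If $U_c$ is uniform on $Y_{j,c}$ for each $c$, then $(c+U_c)/\beta$ is uniform on $Y_j$. It follows that

$$
D(v,v')\big|_{Y_j}\le\beta^{-3}\sum_cD(u,u')\big|_{Y_{j,c}},
$$

and the same holds on $X_j$.

Let $\mathcal D$ be the sum of $D(u,u')$ over all parts of $X$ and of $Y$. Each pair $(v,v')$ is used $\beta$ times. Since $\beta\ge2^{18}$, Lemma 15 gives

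$$
\tau\ge\big(2^{-15}-2^{20}\beta^{-2}\big)\mathcal D\ge2^{-16}\mathcal D .
$$

So $\tau$ is nonnegative. When it vanishes, $u=u'$ is uniform on every part, and $v=v'$ is uniform on every $Y_j$.

**Step 4: thresholds.** Apply Lemma 14 to the kernels of $b_3$ on $X\times Y_j$, with $V=v$. The test is $\langle v',g\rangle+\langle v,g'\rangle-\langle f,f'\rangle$. Do the same for the kernels of $b_4$ on $X\times Y_{j,c}$, with $V=u$.

When these tests vanish, the primed and unprimed kernels coincide. They have the forms $[v(y)<\xi_j(x)]$ and $[u(y)<\xi_{j,c}(x)]$, where $\xi_j$ and $\xi_{j,c}$ are their averages over $y$. Squared norms of affine combinations of their averages are now available as tests. Add the tests $\|\xi_j-\xi_{j,c}\|^2$.

**Step 5: marginals.** Let $\Gamma_j(t)$ be the probability that $\xi_j>t$. On $Y_{j,c}$, the averages over $x$ of the kernels of $b_3$ and $b_4$ are $\Gamma_j(v)$ and $\Gamma_j(u)$. On this part, test

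$$
\Big\|\Gamma_j(v)-\sum_{c'>c}\pi_{j,\theta}(c')-\pi_{j,\theta}(c)\,\Gamma_j(u)\Big\|^2 .
$$

These tests vanish exactly when, for every $c$ and almost every $t\in[0,1]$,

$$
\Gamma_j\Big(\frac{c+t}\beta\Big)=\sum_{c'>c}\pi_{j,\theta}(c')+\pi_{j,\theta}(c)\,\Gamma_j(t).
$$

The tail function of $\nu_{j,\theta}$ satisfies these equations, as one sees by conditioning on the first digit. The difference $h$ of two bounded solutions satisfies $\int|h|=\beta^{-1}\int|h|$, and so vanishes almost everywhere. Hence $\xi_j$ has law $\nu_{j,\theta}$.

**Step 6: relations.** For each listed linear relation, test the squared norm of the corresponding combination of the $\xi_j$. For each listed pair $(j,j')$, use the classical Hoeffding bound

$$
\langle\xi_j,\xi_{j'}\rangle=\iint\Pr(\xi_j>s,\ \xi_{j'}>t)\,ds\,dt\le\iint\min\big(\Gamma_j(s),\Gamma_{j'}(t)\big)\,ds\,dt .
$$

Equality holds exactly when the pair is comonotone. By step 5 and Proposition 7, the right side is a constant that depends neither on the model nor on $\theta$. Test the difference between this constant and the left side.

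The honest strategy passes steps 1, 2 and 4 by construction, and passes steps 5 and 6 because its vector is admissible. In any model for which all the tests vanish, the functions $(\xi_j)_{j\in J}$ on $X$ form a $\theta$-admissible vector. ∎
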